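# A TWO-SPLIT PROOF OF CHANGE-POINT LOCALIZATION FOR GEOMETRIC FEATURE SCANS

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Geometry-aware distributional change-point inference* gives the local limit, the fixed-change growth rate and consistent localization for a multichannel cumulative-sum scan. Standard proofs of localization compute a population criterion, separate its peak from the other splits and transfer that separation to the data. This note proves the whole theorem, under its original assumptions, without these steps. The observed criterion factors exactly into an increasing weight and a function of the left-segment mean. An early split and the true split estimate the same left mean, so the early split can win only if their weights nearly agree. Reversing time handles late splits, and the growth rate follows by substitution. For bounded features, the same comparison gives a location error of $O_{\mathbb P}(1)$ observations, with no trimming and no functional limit theorem.

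## 1 Introduction

A record of directions or shapes may change its law at an unknown time. Anonymous (2026) estimates that time by mapping the observations to diffusion and distance features, standardizing each feature channel, and maximizing a cumulative-sum (CUSUM) criterion over channels and splits. The level of the associated test comes from the usual randomization principle. The main result is Theorem 3.2 of that paper, called the source theorem below, which describes the scan under local and fixed changes and shows that its maximizer is consistent.

Consistency proofs for such maximizers commonly go through a population profile, the criterion that would be seen without noise. This is the approach for scalar means (Bai, 1994; Kokoszka and Leipus, 1998), empirical distributions (Carlstein, 1988; Dümbgen, 1991) and functional means (Aue et al., 2009). Ben Hariz et al. (2007) give a compact version for random seminorms, and Song (2026) gives one for kernel scans with an explicit linear gap. In both, the profile is shown to drop away from the change, and the drop is compared with the stochastic error.

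This note compares the observed criterion at two splits directly. Before the change, moving the split alters the length of the left segment but not its law. Once the criterion is written through the left mean alone, the statistical factors at the two splits have the same limit and cancel. What remains is the ratio of two segment lengths, which must tend to one. The argument uses only homogeneity and continuity of the score, so it treats a single channel and a maximum of channels together.

Section 2 fixes the model, Section 3 states the results, and Section 4 compares the argument with earlier ones. The appendices contain the proofs, which use no result of the source paper.

## 2 Feature bridges and the joint criterion

### 2.1 Model and feature contrast

Let $Z_1,\dots,Z_n$ be independent, with law $P_n$ for $i\le\tau_n$ and law $Q_n$ for $i>\tau_n$, and let $\theta_n=\tau_n/n\to\theta\in(0,1)$. Fix a feature map $\Psi$ into a separable Hilbert space $\mathcal V$, integrable under these laws. Put
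$$X_i=\Psi(Z_i),\qquad \delta_n=P_n\Psi-Q_n\Psi,\qquad r_k=k/n,$$
and write $\overline X_{a:b}$ for the average of $X_a,\dots,X_b$. The feature bridge and the triangular drift are
$$\mathbb B_n(r)=\frac1{\sqrt n}\sum_{i\le\lfloor nr\rfloor}\bigl(X_i-\overline X_{1:n}\bigr),\qquad b_t(r)=r\wedge t-rt .$$
The noise bridge $\mathbb Y_n$ is formed in the same way from the variables $X_i-\mathbb EX_i$.

In the source theorem, $\Psi$ stacks finitely many heat-kernel features and distance critics on a closed manifold, so it is bounded and continuous. Here boundedness is assumed only where stated.

### 2.2 Standardization and assumptions

For finitely many bounded, possibly data-dependent operators $A_{n,1},\dots,A_{n,J}$ on $\mathcal V$, define the score and the criterion by
$$q_n(x)=\max_{j\le J}\langle x,A_{n,j}x\rangle,\qquad C_n(k)=\frac{q_n\{\mathbb B_n(r_k)\}}{r_k(1-r_k)}. \tag{1}$$
Given a trim $\eta\in(0,1/2)$, let $T_n$ be the maximum of $C_n$ over the integers $n\eta\le k\le n(1-\eta)$. Let $\widehat\tau_n$ be any measurable maximizer, and set $\widehat\theta_n=\widehat\tau_n/n$.

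The case $J=1$ is the single quadratic scan of the source theorem. Its combined estimator also has the form (1). There $A_{n,j}$ acts on the block of channel $j$ as the channel weight times the channel standardizer, and vanishes on the other blocks. The standardizer is a reciprocal pooled variance for a diffusion channel and the declared matrix for the critics.

**Assumption 2.1.**

*(A1) $\mathbb Y_n\rightsquigarrow\mathbb Z$ in $D([0,1];\mathcal V)$, where $\mathbb Z$ is a continuous centered Gaussian process vanishing at $0$ and $1$.*

*(A2) Each $A_{n,j}$ converges in probability, in operator norm, to a deterministic, bounded, self-adjoint, nonnegative-definite operator $A_j$.*

These conditions restate the hypothesis of the source theorem (Assumption C.10 there). The operators $A_{n,j}$ themselves need not be nonnegative definite. Write $q(x)=\max_j\langle x,A_jx\rangle$, so that $q(\delta)>0$ means that at least one channel retains the contrast $\delta$.

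## 3 Theoretical results

One deterministic comparison drives both fixed-change results. Taking a ratio in it gives consistency, and taking a difference gives the sharp order of the location error.

### 3.1 Two-split comparison and feature drift

Let $u_k=\overline X_{1:k}-\overline X_{1:n}$ be the left mean measured from the pooled mean. The identity below is the familiar formula for a two-group between sum of squares.

**Lemma 3.1** (Two-split comparison)**.** *For $1\le k<n$,*
$$C_n(k)=\frac{nk}{n-k}\,q_n(u_k). \tag{2}$$
*If $k\le\tau<n$ and $C_n(k)\ge C_n(\tau)\ge0$, then*
$$k\,q_n(u_k)\ge\tau\,q_n(u_\tau). \tag{3}$$

The next statement is the source theorem, with its single-channel and combined assertions written together.

**Theorem 3.2** (Drift and localization)**.** *Let Assumption 2.1 hold and let $\theta\in(\eta,1-\eta)$.*

*(i) If $\sqrt n\,\delta_n\to h$, then $\mathbb B_n\rightsquigarrow\mathbb Z+b_\theta h$, and every continuous scan functional converges in law to its value at this limit. For bounded $\Psi$, the process $\mathbb Z$ is a Brownian bridge exactly when the difference of the pre- and post-change feature covariances tends weakly to zero. This holds if $\Psi$ is also continuous and $P_n,Q_n$ have a common weak limit.*

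*(ii) If $\delta_n\to\delta$ and $q(\delta)>0$, then*
$$\frac{T_n}{n}\xrightarrow{\mathbb P}\frac{b_\theta(\theta)^2}{\theta(1-\theta)}\,q(\delta)=\theta(1-\theta)\,q(\delta),$$
*and hence $T_n\to\infty$ in probability.*

*(iii) Under the conditions of (ii), $\widehat\theta_n\xrightarrow{\mathbb P}\theta$.*

The proof is in Section A. Its central step takes $k=\widehat\tau_n\wedge\tau_n$. The left segments at $k$ and $\tau_n$ contain only pre-change observations, so $u_k$ and $u_{\tau_n}$ have the same limit. By (3), with probability tending to one,
$$1\ \ge\ \frac{k}{\tau_n}\ \ge\ \frac{q_n(u_{\tau_n})}{q_n(u_k)}\ \xrightarrow{\mathbb P}\ 1 .$$

### 3.2 Bounded features and the location error

Subtracting $k\,q_n(u_\tau)$ from both sides of (3) gives more information. An early split can win only if the observations between it and the change have an atypical mean. A long block is unlikely to have one.

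**Proposition 3.3** (Bounded location error)**.** *Let $\Psi$ be bounded, let (A2) hold, and suppose that $\delta_n\to\delta$ with $q(\delta)>0$. Let $\widehat\tau_n$ maximize $C_n$ over any subset of $\{1,\dots,n-1\}$ containing $\tau_n$. Then*
$$\widehat\tau_n-\tau_n=O_{\mathbb P}(1),\qquad C_n(\widehat\tau_n)/n\xrightarrow{\mathbb P}\theta(1-\theta)\,q(\delta).$$

The proof is in Section B, and Theorem 3.2 does not depend on it. For the geometric features, the proposition removes both the trim and (A1) from parts (ii)–(iii), and adds a rate. The $O_{\mathbb P}(1)$ order is classical (Hinkley, 1970; Dümbgen, 1991; Ben Hariz et al., 2007), as is the use of a maximal inequality for the noise next to the change (Bai, 1994). The contribution is the short route from (3).

## 4 Comparison with earlier proofs

Table 1 compares the localization argument with the source proof and with the two shortest alternatives known to me. All four need control of the partial sums of the noise. They differ in the work done afterwards.

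Table 1: Ingredients of the localization proofs.

| Proof | Population profile | Separation of the peak | Passage to the observed criterion |
|---|---|---|---|
| Anonymous (2026), Lemma F.3 and Section I.2 | limit profile, differentiated on each side | gap by compactness | uniform convergence of quadratic forms |
| Ben Hariz et al. (2007), (4.6)–(4.8) | finite-sample profile, monotone on each side | gap uniform in $n$ | triangle inequalities for a seminorm |
| Song (2026), Section 3.1 | finite-sample profile, computed on each side | explicit linear gap | a given uniform error bound |
| This note | not computed | not needed | exact identity (2) and continuity at multiples of $\delta$ |

The weight $k/(n-k)$ in (2) is, up to a constant, the left branch of the classical profile, so the underlying monotonicity is the same in every proof. The saving comes from factoring it out of the observed criterion before taking limits. There is then no approximation of the criterion to control and no gap to bound. Proving (iii) first also reduces (ii) to an evaluation at one split.

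The simplification concerns parts (ii) and (iii). The limit in part (i) follows from (A1) by the same Slutsky argument as in the source paper, and no novelty is claimed for it.

The difference is larger for the sharp rate. Ben Hariz et al. (2007) first prove consistency, treat the endpoints by a dyadic decomposition, and control oscillations of the weighted bridge by a Taylor expansion. Section B needs none of these steps. Their theorem also covers dependent observations, unbounded features and shrinking changes, which Proposition 3.3 does not.

## 5 Conclusion

A split placed before the change estimates the same left mean as the true split and receives a smaller weight. This fact and its mirror image give consistent localization for the joint geometric scan, and the growth rate of the statistic follows. For bounded features, the same inequality confines the error to a stochastically bounded number of observations.

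## AI use statement

This note was written by an AI system. It relies on no numerical computation, and its proofs have not been machine-checked.

# Appendix

Section A proves the comparison lemma and the theorem, and Section B proves the refinement for bounded features. Throughout, $\tau=\tau_n$ and $\widehat\tau=\widehat\tau_n$, except in Lemma 3.1, where $\tau$ is arbitrary.

## A Proofs of the comparison and the main theorem

### A.1 Proof of the two-split comparison

*Proof of Lemma 3.1.* Since $\mathbb B_n(r_k)=\sqrt n\,r_ku_k$ and $q_n(cx)=c^2q_n(x)$ for real $c$, definition (1) gives (2). Multiplying $C_n(k)\ge C_n(\tau)\ge0$ by $n-k\ge n-\tau>0$ gives (3). □

### A.2 Proof of the drift and localization theorem

*Proof of Theorem 3.2.* The bridge is linear and removes constants, and $\mathbb EX_i=Q_n\Psi+\mathbf 1\{i\le\tau\}\delta_n$. Hence
$$\mathbb B_n(r)=\mathbb Y_n(r)+\sqrt n\;b_{\theta_n}(\lfloor nr\rfloor/n)\,\delta_n . \tag{4}$$
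By (A1), $\varepsilon_n:=n^{-1/2}\sup_r\|\mathbb Y_n(r)\|\xrightarrow{\mathbb P}0$. By (A2) and continuity,
$$x_n\xrightarrow{\mathbb P}x\quad\text{implies}\quad q_n(x_n)\xrightarrow{\mathbb P}q(x). \tag{5}$$

*Part (i): local changes.* The function $b_t(r)$ is one-Lipschitz in each argument, so the last term of (4) converges uniformly to the continuous path $b_\theta h$. Slutsky's theorem and the continuous mapping theorem give the stated limits. The description of when $\mathbb Z$ is a Brownian bridge is checked in Section A.3.

*Part (iii): location.* Take $n$ large enough that $\tau$ is a candidate split, and put $k=\widehat\tau\wedge\tau$, so that $C_n(k)\ge C_n(\tau)$. For $n\eta\le\ell\le\tau$, dividing (4) at $r_\ell$ by $\sqrt n\,r_\ell$ gives
$$\|u_\ell-(1-\theta_n)\delta_n\|\le\varepsilon_n/\eta .$$
By (5), both $q_n(u_k)$ and $q_n(u_\tau)$ therefore tend in probability to $(1-\theta)^2q(\delta)>0$. Whenever both are positive, (3) gives
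$$1\ \ge\ \frac k\tau\ \ge\ \frac{q_n(u_\tau)}{q_n(u_k)} .$$
Thus $k/\tau\xrightarrow{\mathbb P}1$, that is, $(\tau-\widehat\tau)_+/n\xrightarrow{\mathbb P}0$.

Now reverse the sample and keep $q_n$. Each bridge at split $n-\ell$ becomes the negative of the original bridge at $\ell$, so $\varepsilon_n$ is unchanged. Since $q_n$ is even and the candidate set is symmetric, $n-\widehat\tau$ maximizes the reversed criterion. The change is at $n-\tau$, with contrast $-\delta_n$. The preceding paragraph then gives $(\widehat\tau-\tau)_+/n\xrightarrow{\mathbb P}0$, and so $\widehat\theta_n\xrightarrow{\mathbb P}\theta$.

*Part (ii): growth.* By (4) and part (iii), $n^{-1/2}\mathbb B_n(\widehat\theta_n)\xrightarrow{\mathbb P}b_\theta(\theta)\delta=\theta(1-\theta)\delta$. By (5),
$$\frac{T_n}n=\frac{q_n\{n^{-1/2}\mathbb B_n(\widehat\theta_n)\}}{\widehat\theta_n(1-\widehat\theta_n)}\xrightarrow{\mathbb P}\theta(1-\theta)\,q(\delta)>0.\qquad\square$$

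### A.3 The covariance clause in part (i)

A Brownian bridge here is a centered Gaussian process with covariance $(r\wedge s-rs)\Gamma$ for some operator $\Gamma$. Let $\Psi$ be bounded and fix $x,y\in\mathcal V$. Let $\gamma_n^-$ and $\gamma_n^+$ be the covariances of $\langle x,\Psi\rangle$ and $\langle y,\Psi\rangle$ under $P_n$ and $Q_n$. The claim is that $\mathbb Z$ is a Brownian bridge exactly when $\gamma_n^+-\gamma_n^-\to0$ for all $x,y$.

Each $\langle x,\mathbb Y_n(r)\rangle$ is $n^{-1/2}$ times a sum of $n$ independent, centered, uniformly bounded terms. Its fourth moment is therefore bounded, so covariances converge in (A1). Put $g_r(v)=\mathbf 1\{v\le r\}-r$. Along any subsequence on which the bounded sequences $\gamma_n^\pm$ have limits $\gamma^\pm$, independence gives
$$\operatorname{Cov}\{\langle x,\mathbb Z(r)\rangle,\langle y,\mathbb Z(s)\rangle\}=\gamma^-(r\wedge s-rs)+(\gamma^+-\gamma^-)\int_\theta^1g_r(v)g_s(v)\,\mathrm dv .$$
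For $r=s\le\theta$, the integral is $(1-\theta)r^2$, which is not a constant multiple of $r(1-r)$. The covariance is thus a multiple of $r\wedge s-rs$ exactly when $\gamma^+=\gamma^-$. This applies to every convergent subsequence, which proves the claim.

If $\Psi$ is continuous and $P_n,Q_n$ have a common weak limit, then $\gamma_n^-$ and $\gamma_n^+$ converge to the same covariance. □

## B Proof of the bounded location error

*Proof of Proposition 3.3.* Let $D$ be the diameter of the range of $\Psi$, and put $K_n=\max_j\|A_{n,j}\|_{\mathrm{op}}$. Every $u_k$ lies in the ball of radius $D$ about zero, on which $q_n$ is $2DK_n$-Lipschitz.

An average of $\ell$ of the variables $X_i-\mathbb EX_i$ has mean squared norm at most $D^2/\ell$. Hence
$$u_\tau=(1-\theta_n)\bigl(\overline X_{1:\tau}-\overline X_{\tau+1:n}\bigr)\xrightarrow{\mathbb P}(1-\theta)\delta .$$
By (A2) and (5), there is a constant $a>0$ for which the event $E_n=\{q_n(u_\tau)>4aDK_n\}$ has probability tending to one.

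*Step 1: the misplaced block has an atypical mean.* Fix an integer $m\ge1$. Suppose that $E_n$ occurs and $k=\widehat\tau\le\tau-m$. Subtracting $k\,q_n(u_\tau)$ in (3) gives
$$\begin{aligned}(\tau-k)\,q_n(u_\tau)&\le k\{q_n(u_k)-q_n(u_\tau)\}\\&\le2DK_n\,k\,\|\overline X_{1:k}-\overline X_{1:\tau}\|\\&=2DK_n(\tau-k)\,\|\overline X_{k+1:\tau}-\overline X_{1:\tau}\| .\end{aligned}$$
The equality holds because the deviations of $X_1,\dots,X_\tau$ from their average sum to zero. Cancel $\tau-k$, and write $W_\ell=\overline X_{\tau-\ell+1:\tau}-P_n\Psi$. Then $\|W_{\tau-k}-W_\tau\|>2a$, so $\max_{m\le\ell\le\tau}\|W_\ell\|>a$.

*Step 2: long blocks have typical means.* By exchangeability of the pre-change observations, $W_\ell=\mathbb E(W_1\mid W_\ell,\dots,W_\tau)$. Thus $W_\tau,W_{\tau-1},\dots,W_m$ is a martingale, and its squared norms form a submartingale. Doob's inequality states that a nonnegative submartingale $M_1,\dots,M_N$ satisfies $\mathbb P(\max_iM_i\ge\lambda)\le\mathbb EM_N/\lambda$ for $\lambda>0$ (Doob, 1953). It gives the following bound, of the type due to Hájek and Rényi (1955):
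$$\mathbb P\Bigl(\max_{m\le\ell\le\tau}\|W_\ell\|>a\Bigr)\le\frac{\mathbb E\|W_m\|^2}{a^2}\le\frac{D^2}{a^2m}.$$
With Step 1, $\limsup_n\mathbb P(\widehat\tau\le\tau-m)\le D^2/(a^2m)$. Reversing the sample and the candidate set bounds the other tail in the same way. Therefore $\widehat\tau-\tau=O_{\mathbb P}(1)$.

*Step 3: the value of the scan.* The vector $n^{-1/2}\mathbb B_n(\widehat\tau/n)$ is within $D|\widehat\tau-\tau|/n$ of $n^{-1/2}\mathbb B_n(\theta_n)=\theta_nu_\tau$. It therefore tends in probability to $\theta(1-\theta)\delta$, and (1) and (5) give the limit of $C_n(\widehat\tau)/n$. □
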